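# Personalized Federated Learning with Arbitrary Losses: Optimal Communication without Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Personalized federated learning (FL) trains one model on each of $n$ devices and ties the models to their average by a penalty of strength $\lambda$. Bergou, Burlachenko, Dutta and Richtárik added bidirectional compression to this formulation. Their nonconvex guarantee needs smooth losses, order $\epsilon^{-4}$ iterations, and every device in every exchange. Variance reduction cuts the traffic of classical FL by a factor $\sqrt n$, but it relies on Lipschitz gradients, whereas a personalized model can jump when the average moves slightly. We show that the full saving is available for arbitrary lower semicontinuous losses. If devices can minimize their regularized local losses, then $O(n+\sqrt n\,\lambda\Delta/\epsilon^2)$ device activations reach an $\epsilon$-stationary point, where $\Delta$ is the initial gap. No smoothness, convexity or data similarity is assumed. Devices keep no state, and both directions may use biased compressors. The number of activations is optimal among zero-respecting protocols, while protocols of this class that personalize from one global model need $\Omega(n\lambda\Delta/\epsilon^2)$. The technique also gives a $\sqrt n$ rate for nonsmooth difference-of-convex finite sums.

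## I. Introduction

In FL, many devices train together while their data stay local. Their links to the master are slow, so much of the theory asks how far local computation and compression can reduce communication. Their data also differ, so a single model may serve them poorly.

### A. Personalized FL

Hanzely and Richtárik [2] give device $i$ its own model $x_i\in\mathbb R^d$ and solve

$$\min_{x\in\mathbb R^{nd}}F(x):=\frac1n\sum_{i=1}^n f_i(x_i)+\frac{\lambda}{2n}\sum_{i=1}^n\|x_i-\bar x\|^2,\qquad \bar x:=\frac1n\sum_{i=1}^nx_i. \tag{1}$$

Here $f_i$ is the local loss, and a smaller $\lambda>0$ means more personalization. We write $\Delta$ for a bound on $F(0)-\inf F$, $\epsilon$ for the target accuracy, and

$$T:=\lambda\Delta/\epsilon^2\ge1 .$$

An *activation* is one exchange between the master and one device.

**Communication compression.** Bergou et al. [1] combined the probabilistic protocol of [2], called L2GD, with compression in both directions, and optimized its parameters for communication. They left biased compressors and compressed local computation as future work. We study the question behind their program: how little communication does (1) need when the losses are nonconvex?

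Alternating between local training and averaging takes $O(nT)$ activations. To do better, one would like to contact a few devices and estimate how the average has changed. This works when a trained model depends Lipschitz-continuously on the average, for example when $f_i$ is $L$-smooth and $\lambda\ge2L$. That is the regime of weak personalization. For $\lambda<L$, a tiny change in the average can send a model to a distant basin, and the variance of the usual estimators is no longer controlled by the step length. The same happens when local models must be sparse or quantized.

### B. Contributions

(*i*) **A multilevel algorithm with bidirectional compression.** We attach each model to a chain of anchors joined by quadratic penalties of increasing stiffness. The coin of L2GD is replaced by a random level, which decides how much of the chain is re-optimized. A device can rebuild its chain from $O(\log n)$ compressed vectors; see §IV.

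(*ii*) **Variance reduction without smoothness.** For arbitrary losses, the algorithm needs $O(n+\sqrt n\,T)$ activations (Theorem 1). The average device sends and receives $\tilde O\big(d(1+T/\sqrt n)\big)$ bits in total. Under bounded dissimilarity, training takes $O(\epsilon^{-3})$ activations, independently of $n$.

(*iii*) **Two extensions.** For smooth losses, local gradient steps suffice for the uplink saving (Theorem 2). The $\sqrt n$ rate also holds for nonsmooth difference-of-convex (DC) finite sums with proximal oracles (Theorem 3).

(*iv*) **Optimal rate and communication.** Every zero-respecting protocol needs $\Omega(n+\sqrt n\,T)$ activations (Theorem 4). If the models must be best responses to one global model, the bound rises to $\Omega(nT)$ (Theorem 5).

## II. Related Work

For strongly convex losses, Hanzely et al. [3] determined the optimal number of rounds for (1). Hanzely, Zhao and Kolar [4] observed that (1) is equivalent to minimizing an average of Moreau envelopes, which is the formulation of pFedMe [5]. The nonconvex analysis of pFedMe assumes $\lambda>2\sqrt2L$ and bounded dissimilarity. The nonconvex bound of [1] is of order $\epsilon^{-4}$, and its proof uses an expected smoothness lemma derived there under strong convexity. We know of no earlier $\sqrt n$ saving in activations for (1) when the envelopes are not smooth.

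For smooth finite sums, SPIDER [6] and PAGE [7] use $O(n+\sqrt nL\Delta/\epsilon^2)$ gradients, and MARINA [8] turns this gain into an uplink saving. Peng, Tang and Jia [19] proved that this gradient count is optimal for randomized algorithms even when each component is smooth. Theorem 4 is a counterpart for activations with unlimited local work. BiCoLoR [13] combines local training with bidirectional compression for convex problems. Tyurin [14] shows that downlink costs limit the parallel running time. That is compatible with our result, which concerns total traffic.

For DC problems, DCA-PAGE [15] attains $O(n+\sqrt n\,\epsilon^{-2})$ when the sampled concave components are smooth on average. The online $\epsilon^{-3}$ rate of Chayti and Jaggi [16] needs the same assumption. Xu et al. [17] allow nonsmooth terms, with finite-sum bounds that are linear in $n$. Theorem 3 removes smoothness, at the price of proximal oracles and a near-criticality criterion.

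Several of our ingredients have precedents. Nested estimators with graded batch sizes appear in multilevel Monte Carlo [10] and SNVRG [9]. Allen-Zhu [11] uses regularizers of geometrically increasing strength, and Huang et al. [12] compress residuals repeatedly. Our lower bounds build on the chains of Carmon et al. [18], the direct sum in [6], and the odd–even split of Arjevani and Shamir [20]. The new step is to make the anchors optimization variables, so that the variance at every level is bounded by the expected descent.

## III. Background and Preliminaries

**Notation.** For $x=(x_1,\dots,x_n)$, put $\|x\|_n^2:=\frac1n\sum_i\|x_i\|^2$. A bar denotes the average over devices. For a *center* $z\in\mathbb R^d$, let $\phi_i(u;z):=f_i(u)+\frac\lambda2\|u-z\|^2$. Then

$$\frac1n\sum_i\phi_i(x_i;z)=F(x)+\frac\lambda2\|\bar x-z\|^2. \tag{2}$$

A *local solve* returns a global minimizer of $f_i(u)+\frac\mu2\|u-w\|^2$ for given $w$ and $\mu\ge\lambda$, with ties broken by a fixed rule. The minimizer $u_i(z)$ of $\phi_i(\cdot\,;z)$ is the *best response* to $z$. The minimum value $M_i(z)$ is the Moreau envelope.

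**Stationarity.** We call $r\in\mathbb R^{nd}$ a *$\kappa$-residual* of $x$ if $F(x)<\infty$ and, for all $i$ and all $u\in\mathbb R^d$,

$$\phi_i(u;\bar x)\ge\phi_i(x_i;\bar x)+\langle r_i,u-x_i\rangle-\frac\kappa2\|u-x_i\|^2. \tag{3}$$

Our goal is $\mathbb E\|r\|_n^2\le\epsilon^2$. For differentiable losses, (3) forces

$$r_i=\nabla f_i(x_i)+\lambda(x_i-\bar x)=n\nabla_{x_i}F(x).$$

So this is the usual gradient criterion, scaled so that it does not become easier as $n$ grows. With a small $\kappa$, (3) is informative even for discrete sets of models.

**Alternating minimization.** Suppose that every device moves to $x_i^+=u_i(\bar x)$. By (2), $F$ drops by at least $\frac\lambda2\|\bar x^+-\bar x\|^2$. Also, $r_i=\lambda(\bar x-\bar x^+)$ is a $0$-residual of $x^+$. This gives the baseline of $O(T)$ rounds and $O(nT)$ activations.

## IV. Multilevel Local Training

The algorithm has a parameter $N\le n$, equal to $n$ by default. Let $k:=\max\{1,\lceil\frac12\log_8N\rceil\}$, so that $\sqrt N\le8^k\le8\sqrt N$. The stiffnesses $a_j$, probabilities $q_j$ and batch sizes $b_j$ are $a_0=0$, $q_0=8^{-k}$, $b_0=N$, and

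$$a_j=\frac{\lambda\,4^j}{24\cdot8^k},\qquad q_j=\frac78\,8^{j-k},\qquad b_j=\left\lceil\Big(\frac{2j(j+1)\lambda}{a_j}\Big)^2\right\rceil\qquad(1\le j\le k). \tag{4}$$

Note that $q_0+\dots+q_j=8^{j-k}$. For $\ell\ge1$, let $\tau_\ell:=\big(\sum_{j=\ell}^k1/a_j\big)^{-1}$.

### A. Local chains

Device $i$ is associated with a *chain* $y_i^0,\dots,y_i^k\in\mathbb R^d$, and its model is $x_i:=y_i^k$. The *links* are $v_i^0:=y_i^0$ and $v_i^j:=y_i^j-y_i^{j-1}$, so $x_i=\sum_jv_i^j$.

The operation $\mathrm{Refresh}(0,z)$ sets every $y_i^j$ to $u_i(z)$. For $\ell\ge1$, $\mathrm{Refresh}(\ell,z)$ keeps $y_i^0,\dots,y_i^{\ell-1}$ and computes

$$u\in\arg\min_{u'}\Big\{\phi_i(u';z)+\frac{\tau_\ell}2\|u'-y_i^{\ell-1}\|^2\Big\},\qquad v_i^j\leftarrow\frac{\tau_\ell}{a_j}\,(u-y_i^{\ell-1})\quad(\ell\le j\le k). \tag{5}$$

This takes one local solve, and the new model is $u$.

The master estimates the average of each link separately. Stiff links change often but are short, so small batches suffice for them. Soft links need large batches but rarely change.

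### B. Compressed communication

Every vector is sent through a compressor $\mathcal C$ with error at most $\delta:=\epsilon/(6\lambda(k+2))$.

The analysis treats every device as if it performed every refresh, but the devices store nothing. A refresh at level $\ell$ erases the effect of earlier refreshes at levels $\ge\ell$. The master therefore keeps a list $\mathcal R$ of the surviving pairs (level, center), and a contacted device replays this list. Centers are stored and re-sent in their encoded form.

### C. The Algorithm

**Algorithm 1.** Set $K=\lceil8T\rceil$ and $\mathcal R=\emptyset$. For $t=0,\dots,K-1$:

1. If $t=0$, set $\ell_0=0$ and $z_0=0$. Otherwise draw $\ell_t$ independently with $P(\ell_t=\ell)=q_\ell$, and set $z_t=\mathcal C(m^0+\dots+m^k)$.
2. Delete from $\mathcal R$ all pairs of level $\ge\ell_t$, and append $(\ell_t,z_t)$.
3. For each $j=\ell_t,\dots,k$:
   - Sample $b_j$ devices independently and uniformly. If $b_j\ge n$, take every device once instead.
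   - Send $\mathcal R$ to these devices. Each applies the listed refreshes in order and returns $\mathcal C(v_i^j)$.
   - Set $m^j$ to the average of the replies.

**Delivery.** Draw $\hat t$ uniformly from $\{0,\dots,K-1\}$ and send the list of round $\hat t$ to all devices. Each replays it and outputs its model.

We write $x(t)$ and $v^j(t)$ for the models and links defined by the list of round $t$.

## V. Convergence Analysis

All proofs are in the Appendix.

### A. Assumptions

**Assumption 1.** The compressor satisfies $\|\mathcal C(v)-v\|\le\delta$. Its expected code length is at most $B\log_2(2+\|v\|/\delta)$ bits, where $B\ge1$. Each call uses fresh randomness, if any.

Unbiasedness is not required. The next lemma covers the standard compressors.

**Lemma 1.** Coordinatewise rounding satisfies Assumption 1 with $B=O(d)$. If $\mathcal C_0$ uses $\beta\ge1$ bits per call and $\mathbb E\|\mathcal C_0(v)-v\|^2\le(1-\alpha)\|v\|^2$, then applying $\mathcal C_0$ repeatedly to the remaining error satisfies Assumption 1 with $B=O(\beta/\alpha)$.

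The second case includes Top-$k$ sparsification. It also includes every unbiased compressor with variance parameter $\omega$, after scaling by $\alpha=1/(1+\omega)$.

**Assumption 2.** Each $f_i:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is lower semicontinuous, $F(0)<\infty$, and $F(0)-\inf F\le\Delta$.

The last assumption is optional. It holds, for example, when every $f_i$ is $\sigma$-Lipschitz.

**Assumption 3.** For some $\sigma>0$ and all $z$, $\frac{\lambda^2}n\sum_i\|u_i(z)-\bar u(z)\|^2\le\sigma^2$.

Throughout this section, Assumptions 1 and 2 hold. We take either $N=n$ or, under Assumption 3, $N=\min\{n,\lceil36\sigma^2/\epsilon^2\rceil\}$.

### B. Auxiliary results

We first check that the algorithm is well defined.

**Lemma 2.** Every local problem has a minimizer. The list of round $t$ has at most $\ell_t+1$ pairs, and replaying it gives the same chain as applying all refreshes of rounds $0,\dots,t$.

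Define the *tensions* $g_i^j:=a_jv_i^j$, so that $g_i^0=0$, and the energy of a chain

$$U_i(y_i;z):=\phi_i(y_i^k;z)+\sum_{j=1}^k\frac{a_j}2\|v_i^j\|^2 .$$

A refresh releases energy whenever two adjacent tensions differ, whatever the loss is.

**Lemma 3.** $\mathrm{Refresh}(\ell,z)$ never increases $U_i(\cdot\,;z)$. For $\ell<k$, it decreases $U_i(\cdot\,;z)$ by at least $\|g_i^{\ell+1}-g_i^\ell\|^2/\big(2(a_\ell+a_{\ell+1})\big)$, where the tensions are taken before the refresh.

Averaging this guaranteed decrease over devices and over the next level gives

$$S_t:=\sum_{\ell=0}^{k-1}q_\ell\,\frac{\|g^{\ell+1}(t)-g^\ell(t)\|_n^2}{2(a_\ell+a_{\ell+1})}. \tag{6}$$

The next two lemmas take the place of smoothness. They bound every link, and then the master's error, by $S_t$.

**Lemma 4.** For all $j$ and $t$, $\|g^j(t)\|_n^2\le\lambda S_t$.

**Lemma 5.** For all $t$,
$$\frac\lambda2\,\mathbb E\|z_{t+1}-\bar x(t)\|^2\le\frac14\,\mathbb ES_t+\frac{\epsilon^2}{9\lambda}.$$

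Finally, we bound the cost of a round.

**Lemma 6.** Each round $t\ge1$ uses $O(\sqrt N)$ activations, local solves and transmitted vectors in expectation.

### C. Main result

**Theorem 1 (Arbitrary losses).** The output of Algorithm 1 has a $\kappa$-residual $r$ with

$$\mathbb E\|r\|_n^2\le\epsilon^2,\qquad\kappa\le\frac{\lambda}{24\,N^{1/6}}.$$

The $K$ rounds use $O(N+\sqrt N\,T)$ activations, local solves and vectors in expectation. Delivery uses $n$ activations of at most $k+1$ vectors each. In particular, with $N=n$ the expected number of activations is

$$O\Big(n+\sqrt n\,\frac{\lambda\Delta}{\epsilon^2}\Big).$$

The expected number of bits, summed over all devices and both directions, is $O\big(B\,(n\log2n+\sqrt N\,T)\log(2nT)\big)$. All hidden constants are absolute.

*Remark 1.* Under Assumption 3 with $\sigma\ge\epsilon$, training takes $O(\sigma^2/\epsilon^2+\sigma\lambda\Delta/\epsilon^3)$ activations for every $n$. The guarantee averages over all devices, including those that never took part in training.

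*Remark 2.* Local solves are convex problems if $f_i+\frac\lambda2\|\cdot\|^2$ is convex. They are projections if $f_i$ is an isotropic quadratic restricted to sparse, low-rank or quantized models. In general they can be computationally hard. A deterministic solver with additive error $\zeta\le\epsilon^2/(144\lambda)$ suffices, and then (3) holds up to $\zeta$.

If all devices listen to a broadcast, as in [1], global minimization is unnecessary.

**Theorem 2 (Gradient steps only).** Let each $f_i$ be $L$-smooth, and take $N=n$. Modify Algorithm 1 as follows.

- Devices store their chains, which start at zero.
- The master broadcasts $(\ell_t,z_t)$, and every device refreshes.
- Each local solve is replaced by gradient descent on the same objective, with stepsize $1/(L+2\lambda)$. It starts at the current model and stops once the gradient norm is at most $\epsilon$.

Then $r=n\nabla F(x(\hat t))$ satisfies $\mathbb E\|r\|_n^2\le4\epsilon^2$. The method uses $K$ broadcasts and, in expectation, $O(n+\sqrt n\,T)$ uploaded vectors and $O((L+\lambda)\Delta/\epsilon^2)$ gradients per device on average.

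Neither communication count depends on $L$. The argument also applies outside FL.

**Theorem 3 (Nonsmooth DC finite sums).** Let $P=G-\frac1n\sum_iH_i$, where each $H_i:\mathbb R^d\to\mathbb R$ is convex and $G$ is proper, closed and $\lambda$-strongly convex. Suppose that $P(z_0)-\inf P\le\Delta$. Then one can find $z$, points $w_i$ and subgradients $s_i\in\partial H_i(w_i)$ with

$$\bar s\in\partial G(z),\qquad\mathbb E\,\frac1n\sum_i\|w_i-z\|^2\le\frac{\epsilon^2}{\lambda^2}.$$

This takes $O(T)$ evaluations of $\nabla G^*$, where $G^*$ is the convex conjugate, and an expected $O(n\log2n+\sqrt n\,T)$ subgradient or proximal evaluations of individual $H_i$.

*Remark 3.* A finite-valued infimum of $\lambda$-smooth functions has the form $\frac\lambda2\|\cdot\|^2-H_i$ with $H_i$ convex. Theorem 3 therefore covers $k$-means, clustered FL with smooth losses, and objectives in which personal parameters have been minimized out.

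## VI. Optimal Rate and Communication

We now show that no other choice of probabilities, batches or compressors improves the number of activations.

A *zero-respecting protocol* has a set $J$ of discovered coordinates, initially empty and known to everyone for free. An activated device may evaluate $f_i$, $\nabla f_i$ and local solves any finite number of times, at points supported on $J$. The support of each vector it obtains is added to $J$ at once. Devices may be chosen adaptively and at random, and messages may have any length. The output must be supported on $J$. Algorithm 1 with coordinatewise rounding belongs to this class.

**Theorem 4 (Optimal communication).** There is an absolute $c>0$ with the following property. For all $n\ge8$ and all $\lambda,\Delta,\epsilon$ with $T\ge2$, there are a dimension $d$ and $\lambda$-smooth losses satisfying Assumption 2 on which every zero-respecting protocol with $\mathbb E\|r\|_n^2\le\epsilon^2$ uses at least $c(n+\sqrt n\,T)$ activations in expectation.

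A common design, followed by pFedMe, trains one global model $z$ and gives each device its best response. The residual is then $r_i=\lambda(z-\bar x)$, the gradient of $\frac1n\sum_iM_i$ at $z$. In the worst case, this design cannot improve on alternating minimization.

**Theorem 5 (One global model).** There are absolute $c,C>0$ with the following property. For all $n\ge2$ and all $\lambda,\Delta,\epsilon$ with $T\ge C$, there are a dimension $d$ and $\lambda$-smooth losses satisfying Assumption 2 such that the following holds. If a zero-respecting protocol outputs a center $z$ whose best responses satisfy $\mathbb E\|r\|_n^2\le\epsilon^2$, then it uses at least $c\,nT$ activations in expectation.

*Remark 4.* Problem (1) and the envelope formulation have corresponding minimizers [4]. Yet for large $T$, their stationarity criteria differ in cost by a factor of order $\sqrt n$. This already happens at $L=\lambda$, where every local solve is convex.

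## VII. Conclusion and Future Direction

Personalization, local training and compression can be combined so that the number of activations is $O(n+\sqrt n\,\lambda\Delta/\epsilon^2)$ for arbitrary losses. This count is optimal among zero-respecting protocols. The trained object is a short list of centers, and Theorem 5 shows that one center is not enough.

The result has limits. The saving in both directions needs near-global local solves, and with gradient steps we obtain it only on the uplink. Our lower bounds count activations rather than bits. The constants in (4) are large, and we report no experiments. It would be useful to find the shortest list that achieves the optimal rate, and to choose the stiffnesses adaptively.

## Appendix: Proofs of the Lemmas and the Theorems

**Overview of results.** Part A proves the auxiliary lemmas, Part B the upper bounds, and Part C the lower bounds. In Parts A and B we take $\lambda=1$. This amounts to dividing $f_i$, $\Delta$, $\epsilon$, $\sigma$ and $a_j$ by $\lambda$, which changes neither $T$ nor the iterates.

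### A. Technical results used for convergence

**Proof of Lemma 1.** Round each coordinate to the nearest multiple of $2\delta/\sqrt d$. The total error is at most $\delta$. An integer $p$ has a prefix code of length $O(\log(2+|p|))$. By Jensen's inequality and $\|v\|_1\le\sqrt d\|v\|$, the total length is $O(d\log(2+\|v\|/\delta))$.

For the second claim, stop once the remaining error has norm at most $\delta$, and send one stopping bit per call. By Markov's inequality, more than $j$ calls are needed with probability at most $\min\{1,(1-\alpha)^j\|v\|^2/\delta^2\}$. Summing over $j$ gives $O(\alpha^{-1}\log(2+\|v\|/\delta))$ calls in expectation. ∎

**Proof of Lemma 2.** Apply (2) with $z=0$ to the point that has $x_i=u$ and all other models zero. This gives

$$\phi_i(u;0)-f_i(0)\ge\frac{\|u\|^2}{2n}-n\Delta. \tag{7}$$

Every local objective is $\phi_i(\cdot\,;0)$ plus a convex polynomial of degree at most two. It is therefore lower semicontinuous and coercive, and it has a minimizer.

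The levels in the list increase strictly from $0$ to $\ell_t$, which bounds its length. The pairs deleted in round $t$ form a suffix of the list and do not alter $y_i^0,\dots,y_i^{\ell_t-1}$. The new refresh depends only on these nodes and overwrites all others. The replay claim follows by induction on $t$. ∎

**Proof of Lemma 3.** Fix $y_i^0,\dots,y_i^{\ell-1}$ and a value $u$ for $y_i^k$. For $\ell\ge1$, the Cauchy–Schwarz inequality gives

$$\sum_{j\ge\ell}a_j\|v_i^j\|^2\ge\tau_\ell\Big\|\sum_{j\ge\ell}v_i^j\Big\|^2=\tau_\ell\|u-y_i^{\ell-1}\|^2,$$

with equality for the links in (5). For $\ell=0$, the link energy vanishes when all nodes equal $u$. In both cases the refresh chooses the best intermediate nodes for its $u$, and it chooses the best $u$. So it minimizes $U_i(\cdot\,;z)$ over $y_i^\ell,\dots,y_i^k$.

For $\ell<k$, compare this with moving only $y_i^\ell$ by a vector $h$. The model does not move, and the energy changes by

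$$\langle g_i^\ell-g_i^{\ell+1},h\rangle+\frac{a_\ell+a_{\ell+1}}2\|h\|^2 .$$

Minimizing over $h$ gives the stated decrease. ∎

**Proof of Lemma 4.** For $0\le\ell<k$ we have $q_\ell\ge\frac78 8^{\ell-k}$ and $a_\ell+a_{\ell+1}\le5\cdot4^\ell/(24\cdot8^k)$. Hence

$$\frac{q_\ell}{2(a_\ell+a_{\ell+1})}\ge2.1\cdot2^\ell\ge2^{\ell+1}.$$

Since $g^0=0$, the triangle and Cauchy–Schwarz inequalities give

$$\|g^j\|_n^2\le\Big(\sum_{\ell<j}2^{-\ell-1}\Big)\Big(\sum_{\ell<j}2^{\ell+1}\|g^{\ell+1}-g^\ell\|_n^2\Big)\le S_t .\qquad∎$$

**Proof of Lemma 5.** Let $\tilde m^j$ be the value that $m^j$ would have after round $t$ if its latest batch had replied without compression. Put $e^j:=\tilde m^j-\bar v^j(t)$. Each $m^j$ is within $\delta$ of $\tilde m^j$, and compressing their sum adds at most $\delta$. Since $(k+2)\delta=\epsilon/6$,

$$\|z_{t+1}-\bar x(t)\|\le\sum_{j=0}^k\|e^j\|+\frac\epsilon6 .$$

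Fix $j\ge1$. If $b_j\ge n$, then $e^j=0$. Otherwise, let $A_s$ be the event that $s$ is the last round up to $t$ with $\ell_s\le j$. On $A_s$ we have $v^j(t)=v^j(s)$. The batch drawn for link $j$ in round $s$ is independent of the pair formed by $v^j(s)$ and the entire sequence of levels. Therefore

$$\mathbb E\big[\mathbf 1_{A_s}\|e^j\|^2\big]\le\frac1{b_j}\mathbb E\big[\mathbf 1_{A_s}\|v^j(s)\|_n^2\big]=\frac1{b_j}\mathbb E\big[\mathbf 1_{A_s}\|v^j(t)\|_n^2\big].$$

Summing over $s$, and using Lemma 4 and (4), we get

$$\mathbb E\|e^j\|^2\le\frac{\mathbb ES_t}{a_j^2b_j}\le\frac{\mathbb ES_t}{(2j(j+1))^2}.$$

For $j=0$, the error is zero if $N=n$. Otherwise, the links $v_i^0$ are best responses to a common center, so the same argument and Assumption 3 give $\mathbb E\|e^0\|^2\le\sigma^2/N\le\epsilon^2/36$.

Since $\sum_{j\ge1}\frac1{2j(j+1)}=\frac12$, Minkowski's inequality yields

$$\big(\mathbb E\|z_{t+1}-\bar x(t)\|^2\big)^{1/2}\le\tfrac12(\mathbb ES_t)^{1/2}+\tfrac\epsilon3 .$$

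The claim follows from $\frac12(a+b)^2\le a^2+b^2$. ∎

**Proof of Lemma 6.** The batch for link $j$ is drawn with probability $P(\ell_t\le j)=8^{j-k}$. Each device in it receives at most $j+1$ centers, performs at most $j+1$ solves, and returns one vector. All three costs are thus bounded by a constant times

$$\sum_{j=0}^k8^{j-k}(j+1)b_j\le\frac N{8^k}+\sum_{j=1}^k8^{j-k}(j+1)+2304\cdot8^k\sum_{j\ge1}\frac{j^2(j+1)^3}{2^j}=O(\sqrt N).\qquad∎$$

### B. Main convergence results

**Proof of Theorem 1.**

*Descent.* Let

$$V_t:=F(x(t))+\sum_{j=1}^k\frac{a_j}2\|v^j(t)\|_n^2,\qquad D_t:=\frac12\|\bar x(t)-z_t\|^2 .$$

By (2), the average energy of the chains of round $t$ at a center $z$ is $V_t+\frac12\|\bar x(t)-z\|^2$. Also $V_t\ge\inf F$, and round $0$ gives $V_0+D_0\le F(0)$.

For the analysis, run one extra round $K$. The level $\ell_{t+1}$ is independent of the chains of round $t$. Lemma 3 at the center $z_{t+1}$, followed by Lemma 5, gives

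$$\mathbb E[V_{t+1}+D_{t+1}]\le\mathbb E\Big[V_t+\tfrac12\|\bar x(t)-z_{t+1}\|^2-S_t\Big]\le\mathbb EV_t-\tfrac34\mathbb ES_t+\tfrac{\epsilon^2}9. \tag{8}$$

Moving one node cannot release more than the total link energy, so $S_t\le V_t-\inf F$. By induction, all expectations in (8) are finite. Summing (8) and using $\Delta\le K\epsilon^2/8$, we obtain

$$\sum_{t=0}^{K-1}\mathbb E\Big[D_t+\tfrac34S_t\Big]\le\Delta+\frac{K\epsilon^2}9\le\frac{K\epsilon^2}4. \tag{9}$$

*Residual.* Consider the chains just after round $t$, and put $\tau_0:=0$. If $\ell_t\ge1$, then $g_i^k=\tau_{\ell_t}(x_i-y_i^{\ell_t-1})$. If $\ell_t=0$, then $g_i^k=0$. In both cases, the optimality of $x_i$ says that for all $u$,

$$\phi_i(u;z_t)\ge\phi_i(x_i;z_t)-\langle g_i^k,u-x_i\rangle-\frac{\tau_{\ell_t}}2\|u-x_i\|^2 .$$

The function $\phi_i(\cdot\,;\bar x)-\phi_i(\cdot\,;z_t)$ is affine with gradient $z_t-\bar x$. Hence $r_i(t):=z_t-\bar x(t)-g_i^k(t)$ is a $\kappa$-residual for

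$$\kappa=a_k=2^{-k}/24\le N^{-1/6}/24,$$

because $\tau_{\ell_t}\le a_k$. By Lemma 4,

$$\|r(t)\|_n^2\le4D_t+2S_t\le4\big(D_t+\tfrac34S_t\big).$$

Now (9) gives $\mathbb E\|r(\hat t)\|_n^2\le\epsilon^2$.

*Activations.* Round $0$ costs $O\big(\sum_j(j+1)b_j\big)=O(64^k)=O(N)$. Lemma 6 bounds the remaining rounds, and Lemma 2 bounds the delivery.

*Bits.* Call a random vector *moderate* if its second moment is at most $(2nK)^{O(1)}\epsilon^2$. Let $t<K$. By (9) and Lemma 5, the vectors $\bar x(t)-z_t$ and $z_{t+1}-\bar x(t)$ are moderate. Summing them shows that all centers and all $\bar x(t)$ are moderate.

By (8), $\mathbb EF(x(t))\le F(0)+K\epsilon^2$. Averaging (7) over devices and using (2) gives

$$\|x\|_n^2\le2n\big(F(x)-F(0)+\tfrac12\|\bar x\|^2+n\Delta\big).$$

So every $x_i(t)$ is moderate. The links with $j\ge1$ are moderate by Lemma 4, and then so is $v_i^0(t)$. Hence the largest norm $R$ of an input to $\mathcal C$ satisfies $\mathbb ER\le R_1$ for some $R_1=(2nK)^{O(1)}\epsilon$.

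Let $A$ be the number of vectors sent, counting repeats. It is at most some deterministic $A_{\max}=(2nK)^{O(1)}$. How often each code is sent depends only on the levels and on $\hat t$. The expected total code length is therefore at most $B\,\mathbb E[A\log_2(2+R/\delta)]$. With $R_0=A_{\max}R_1$, we have $\ln(2+R/\delta)\le\ln(2+R_0/\delta)+R/R_0$, so

$$\mathbb E[A\ln(2+R/\delta)]\le\mathbb E[A]\ln(2+R_0/\delta)+1=O\big(\mathbb E[A]\log(2nT)\big).$$

Level labels add $O(\log(k+1))$ bits per vector. Finally, $\mathbb EA=O(n\log2n+\sqrt N\,T)$. ∎

For Remark 2, an error $\zeta$ per solve adds $\zeta$ to the bound on $V_0+D_0$ and to (8). It thus adds at most $2K\zeta\le K\epsilon^2/72$ to the middle term of (9). The last inequality of (9) still holds, since $\frac18+\frac19+\frac1{72}=\frac14$.

**Proof of Theorem 2.** Let $\psi_i$ be the objective of the local solve. It is $(L+2)$-smooth. View a refresh as two operations.

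The first repositions the intermediate nodes optimally, keeping the model fixed. By the proof of Lemma 3, this alone gives the decrease stated there. The second runs gradient descent while keeping those nodes optimal. Each step lowers $\psi_i$, and hence $U_i$, by at least $\epsilon^2/(2(L+2))$.

With $N=n$, Lemmas 4 and 5 do not use the optimality of the local solves. So (9) holds with the extra term $\mathbb E[I]\,\epsilon^2/(2(L+2))$ on the left, where $I$ is the total number of steps averaged over devices. This gives $\mathbb EI\le K(L+2)/2$. Each round needs one further gradient for the stopping test.

The residual is $r_i=\nabla\psi_i(x_i)+z_t-\bar x-g_i^k$. The first term has norm at most $\epsilon$, and the rest is bounded as in Theorem 1. Minkowski's inequality gives $\mathbb E\|r\|_n^2\le4\epsilon^2$. The number of uploads is unchanged. ∎

**Proof of Theorem 3.** After dividing $P$ by $\lambda$, redefine

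$$\phi_i(u;z):=H_i^*(u)-\langle u,z\rangle+G(z),\qquad F(x):=\frac1n\sum_iH_i^*(x_i)-G^*(\bar x).$$

Run Algorithm 1 from $z_0$, with $N=n$ and no compression. Use the centers $z_{t+1}=\nabla G^*(m(t))$, where $m(t)=\sum_jm^j$ after round $t$. A refresh at level $0$ computes a subgradient of $H_i$. Any other refresh computes a proximal point of $H_i^*$, which Moreau's identity obtains from one proximal point of $H_i$.

Identity (2) becomes $\frac1n\sum_i\phi_i(x_i;z)=F(x)+D(\bar x,z)$, where $D(s,z):=G(z)+G^*(s)-\langle s,z\rangle$. Since $G$ is $1$-strongly convex and $G^*$ is $1$-smooth,

$$D(s,z)\ge\tfrac12\|z-\nabla G^*(s)\|^2,\qquad D(s,\nabla G^*(m))\le\tfrac12\|s-m\|^2 .$$

Moreover, $\phi_i(u;z)\ge G(z)-H_i(z)$, with equality for $u\in\partial H_i(z)$. Taking $z=\nabla G^*(\bar x)$ shows that $F\ge\inf P$. With $D_t:=D(\bar x(t),z_t)$, we also get $V_0+D_0=P(z_0)$.

Lemmas 3, 4 and 6 are unchanged, and Lemma 5 holds with $m(t)$ in place of $z_{t+1}$. The upper bound on $D$ then gives (8) and (9).

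At $t=\hat t$, optimality gives $z_t-g_i^k\in\partial H_i^*(x_i)$. Take $s_i=x_i$, $w_i=z_t-g_i^k$ and $z=\nabla G^*(\bar x)$. Then $s_i\in\partial H_i(w_i)$ and $\bar s\in\partial G(z)$. The lower bound on $D$ and Lemma 4 give $\frac1n\sum_i\|w_i-z\|^2\le4D_t+2S_t$. Now apply (9). ∎

### C. Optimal rate and communication

Replacing $f_i$ by $(\lambda'/\lambda)\beta^2f_i(\cdot/\beta)$ changes $(\lambda,\epsilon,\Delta)$ to $(\lambda',\ \lambda'\beta\epsilon/\lambda,\ \lambda'\beta^2\Delta/\lambda)$ and preserves $T$. We may therefore choose $\lambda$ and $\epsilon$ freely. We build the hard losses from their envelopes.

**Lemma 7.** Let $M_i$ be continuously differentiable, and suppose that $H_i:=\frac\lambda2\|\cdot\|^2-M_i$ is $\frac\lambda2$-strongly convex. Put $f_i(u):=H_i^*(\lambda u)-\frac\lambda2\|u\|^2$ and $M:=\frac1n\sum_iM_i$.

(a) The loss $f_i$ is $\lambda$-smooth, its envelope is $M_i$, and $u_i(z)=z-\nabla M_i(z)/\lambda$. Also $\inf F=\inf M$ and $f_i(0)=-\min H_i$.

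(b) If $\nabla M_i$ maps a coordinate subspace $E$ into itself, then so do $\nabla f_i$ and every local solve of device $i$.

(c) If $r$ is the residual of $x$, then $\frac1n\sum_i\nabla M_i(\bar x+r_i/\lambda)=\bar r$.

*Proof.* (a) The function $H_i^*(\lambda\,\cdot)$ is convex and $2\lambda$-smooth, so $f_i$ is $\lambda$-smooth. We have $\phi_i(u;z)=H_i^*(\lambda u)-\langle\lambda u,z\rangle+\frac\lambda2\|z\|^2$. Its unique minimizer satisfies $\lambda u=\nabla H_i(z)$, and its minimum is $M_i(z)$. Minimizing (2) over $x$ and $z$ gives $\inf F=\inf M$. Finally, $f_i(0)=H_i^*(0)=-\min H_i$.

(b) Let $s\in E$. At the minimizer of $H_i-\langle s,\cdot\rangle$ over $E$, the gradient lies in both $E$ and $E^\perp$. So this point is the global minimizer $\nabla H_i^*(s)$. Hence $\nabla H_i^*$ and $\nabla f_i$ preserve $E$. The same argument applies to local problems with $\mu>\lambda$, which are strongly convex. The case $\mu=\lambda$ follows from (a).

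(c) We have $r_i=\lambda(\nabla H_i^*(\lambda x_i)-\bar x)$. So $w_i=\bar x+r_i/\lambda$ satisfies $\lambda x_i=\nabla H_i(w_i)=\lambda w_i-\nabla M_i(w_i)$. Average over $i$. ∎

Both lower bounds use the following function. Fix a smooth nondecreasing $\Psi$ that equals $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac12,\infty)$, and let $\Phi(s)=2+\arctan s$. The coordinates are $z_{ij}$ for $1\le i\le n$ and $1\le j\le Q$, and we call $j$ the *stage*. Put

$$\theta_j=\frac1n\sum_i\Psi(z_{ij}),\qquad\gamma_1=1,\qquad\gamma_j=\Psi(\theta_{j-1})\quad(j\ge2),$$

$$h_n(z)=\frac1{\sqrt n}\sum_{j=1}^Q\sum_{i=1}^n\Big[\tfrac12\min\{z_{ij},0\}^2-\gamma_j\Phi(z_{ij})\Big].$$

**Lemma 8.** We have $h_n(0)-\inf h_n\le4\sqrt n\,Q$ and $\|\nabla h_n(0)\|=1$. If all coordinates of stage $Q$ vanish, then $\|\nabla h_n(z)\|>\frac12$.

*Proof.* The first claim follows from $0<\Phi<4$. Near zero only $\gamma_1$ is nonzero, which gives the second.

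For the third, let $j$ be the first stage with $\theta_j<\frac12$. Then $\gamma_j=1$, and more than $n/2$ indices $i$ have $z_{ij}<\frac12$. The next gate $\gamma_{j+1}$, if there is one, is nondecreasing in $z_{ij}$. So each such index satisfies

$$\sqrt n\,\partial_{ij}h_n\le\min\{z_{ij},0\}-\frac1{1+z_{ij}^2}\le-\frac45 .$$

Thus $\|\nabla h_n\|^2>\frac8{25}>\frac14$. ∎

**Proof of Theorem 4.**

*The term $n$.* Let $f_i(u)=\frac\lambda2\|u-(2\epsilon/\lambda)e_i\|^2$ on $\mathbb R^n$. The gap is at most $2\epsilon^2/\lambda\le\Delta$. Only device $i$ can discover coordinate $i$, and $\|r_i\|\ge2\epsilon$ while that coordinate is undiscovered. Fewer than $n/2$ activations therefore leave $\|r\|_n^2>2\epsilon^2$. By Markov's inequality, the expected number of activations is at least $n/4$.

*The instance for $\sqrt n\,T$.* Let $\chi(s)=\sqrt n\arctan(s/\sqrt n)$ and

$$M_i(z)=h_n(z)+\frac1{\sqrt n}\sum_{j=2}^Q\gamma_j\Big[\sum_{p=1}^n\chi(z_{pj})-n\chi(z_{ij})\Big].$$

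The added terms average to zero over $i$, so $M=h_n$.

*Smoothness.* Write $M_i=\frac1{2\sqrt n}\|\min\{z,0\}\|^2+\sum_j\gamma_jW_{ij}$, where $W_{ij}$ is a separable function of stage $j$. Since $|\chi|\le2\sqrt n$, $|\chi'|\le1$ and $|\chi''|\le1/\sqrt n$,

$$|W_{ij}|=O(n),\qquad\|\nabla W_{ij}\|=O(\sqrt n),\qquad\|\nabla^2W_{ij}\|=O(1).$$

The gates satisfy

$$0\le\gamma_j\le1,\qquad\|\nabla\gamma_j\|=O(1/\sqrt n),\qquad\|\nabla^2\gamma_j\|=O(1/n).$$

By the product rule, the Hessian of $\gamma_jW_{ij}$ has operator norm $O(1)$. Products whose indices $j$ have the same parity involve disjoint stages. Hence $M_i$ is $L_0$-smooth for an absolute constant $L_0\ge1$. Apply Lemma 7 with $\lambda=2L_0$.

*The gap.* Near zero, $M_i=h_n$. Strong convexity of $H_i$ then gives $f_i(0)\le h_n(0)+1/\lambda$. By Lemma 8, $F(0)-\inf F\le5\sqrt n\,Q$.

*Progress.* If $j\ge2$ and $z_{pj}=0$, then $\Phi'(0)=\chi'(0)=1$ and $\Psi'(0)=0$ give

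$$\partial_{pj}M_i(z)=-\sqrt n\,\gamma_j\,\mathbf 1[p=i].$$

Moreover, $\gamma_j=0$ unless more than $n/4$ coordinates of stage $j-1$ are nonzero.

Let $J'$ be the smallest set that contains $J$, contains stage $1$, and contains $(i,j)$ whenever it contains more than $n/4$ coordinates of stage $j-1$. Then $\nabla M_i$ preserves the vectors supported on $J'$. By Lemma 7(b), activating device $i$ discovers nothing outside $J'$. We grant the protocol all of $J'$.

Let $t_j$ be the first activation after which more than $n/4$ coordinates of stage $j$ are discovered. For $j\ge2$, stage $j$ is empty before activation $t_{j-1}$, and it gains at most one coordinate per activation. So $t_j>t_{j-1}+n/4-1\ge t_{j-1}+n/8$ whenever $t_j$ is finite. Discovering any coordinate of stage $Q$ therefore takes more than $(Q-2)n/8$ activations.

*Conclusion.* By Lemma 7(c) and the smoothness of $M_i$,

$$\|\nabla h_n(\bar x)\|\le(1+L_0/\lambda)\|r\|_n=\tfrac32\|r\|_n .$$

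By Lemma 8, $\|r\|_n>\frac13$ while stage $Q$ is undiscovered. With $\epsilon=\frac16$, this event has probability at most $\frac14$. The expected number of activations is thus at least $3(Q-2)n/32$.

The gap is at most $\Delta$ for $Q=\lfloor T/(360L_0\sqrt n)\rfloor$. If $Q\ge3$, the bound is $\Omega(nQ)=\Omega(n+\sqrt n\,T)$. Otherwise $\sqrt n\,T=O(n)$, and the first instance suffices. ∎

**Proof of Theorem 5.** Split $h_1=h^++h^-$ on $\mathbb R^Q$ according to the parity of the stage. Both parts are $L_1$-smooth for an absolute $L_1\ge1$. Set $\lambda=8L_1$.

Form $\nu=\lfloor n/2\rfloor$ pairs of devices, and give pair $p$ its own block $z^{(p)}\in\mathbb R^Q$. Its two devices receive

$$H_i(z)=\frac\lambda4\|z\|^2+n\Big[\frac\lambda8\|z^{(p)}\|^2-h^\pm(z^{(p)})\Big],$$

one with each sign. An unpaired device receives $\frac\lambda4\|z\|^2$. The bracket is $L_1$-strongly convex, so Lemma 7 applies with $M_i=\frac\lambda2\|\cdot\|^2-H_i$. Averaging gives

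$$M(z)=\sum_{p=1}^{\nu}h_1(z^{(p)}).$$

The gradient of the bracket at zero has norm at most $1$, so $f_i(0)\le M_i(0)+n/2$. By Lemma 8, the gap is at most $4\nu Q+n/2\le3nQ$.

Suppose that coordinate $j$ of a block is zero. The corresponding partial derivative of $h^\pm$ vanishes unless $j$ has the parity of $h^\pm$ and $\gamma_j\ne0$. For $j\ge2$, the latter requires coordinate $j-1$ to be nonzero. By Lemma 7(b), the discovered coordinates of each block lie in a prefix. An activation extends only the prefix of the device's own block, and by at most one coordinate.

After fewer than $\nu Q/2$ activations, more than $\nu/2$ blocks have their last coordinate undiscovered. Lemma 8 then gives $\|\nabla M(z)\|^2>\nu/8$. By Lemma 7(a), the best responses to $z$ have residual $r_i=\lambda(z-\bar x)=\nabla M(z)$.

Take $\epsilon^2=\nu/16$. By Markov's inequality, the expected number of activations is at least $\nu Q/4$. Since $n\le3\nu$, the gap is at most $\Delta$ for $Q=\lfloor T/(1152L_1)\rfloor$. For $T\ge1152L_1$, this gives $\Omega(nT)$ activations. ∎
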